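# Composing Transports at Function Types: Closure and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kappelmann's framework of partial Galois equivalences, two transports can be chained if their middle relations commute. It is natural to check this condition on base types, but programs have function types. We ask whether composability passes from the former to the latter. For partial equivalence relations it always does, although commutation may be lost. For preorders the question is undecidable. It is $\Pi^0_1$-complete at the type $\alpha\ \mathsf{list}\Rightarrow\beta$, where $\alpha$ is a fixed poset with 56 elements, $\beta$ is a given finite poset, and the second transport consists of quotient types. For a finite poset $\beta$ followed by a commuting quotient, we also decide two neighbouring problems. Composability for all preordered argument types at once has an exact criterion that can be checked in polynomial time. Composability at $\alpha\ \mathsf{list}\Rightarrow\beta$ is decidable if $\alpha$ is a finite bounded poset that the second transport collapses to a point.

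## 1 Introduction

Libraries are often moved between representations in several steps. Each step relates the programs on one type to those on the next. One would like to treat the whole chain as a single transport.

*A Simple Example.* Consider a transport from $\mathbb Z/2$ to $\mathbb Z$, followed by one from $\mathbb Z$ to $\mathbb Z/3$. The first step views integers modulo 2, the second modulo 3. These two *middle relations* commute by the Chinese remainder theorem.

Now move to the type $\mathbb Z\Rightarrow\mathbb Z$ and let $f\,n = n \bmod 2$. This function respects congruence modulo 2 and agrees with the identity modulo 2. It does not respect congruence modulo 3, since $f\,0=0$ and $f\,3=1$. So one composite of the lifted middle relations relates $f$ to the identity, while the other relates $f$ to nothing. The lifted relations do not commute.

*State of the Art.* Partial quotient types compose without side conditions [5]. Kappelmann [6] generalises them to partial Galois equivalences. He proves closure under function relators and under relators for (co)datatypes. He also proves closure under composition, provided the middle relations commute.

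*Limitations of the Composition Theorem.* The example shows that these closure theorems cannot be applied one after the other. This might be a defect of the commutation hypothesis alone. We therefore allow the composite to have any preorders and any transport functions, and ask:

> *If two transports have commuting middle relations on base types, is their composite on programs still a transport?*

*Contributions and Outline.* Section 2 makes the question precise. The answer has three parts.

1. For partial equivalence relations (PERs), the answer is always yes. A weaker side condition than commutation is preserved by (dependent) function relators and (co)datatypes (Theorem 1).
2. For a finite poset followed by a commuting quotient on the result type, we characterise when the answer is yes for every preordered argument type. The criterion is decidable in polynomial time (Theorem 2).
3. For the same class of result types and one fixed argument type of lists, the question is undecidable (Theorem 3). This is our main result. The problem becomes decidable if the poset of list elements is replaced by a finite bounded one (Theorem 4).

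The prototype of [6] is restricted to PERs for pragmatic reasons. Our results show that this restriction marks a real boundary for automated composition. Section 5 gives examples and Section 6 discusses related work. All proofs are in the appendices. They have not been mechanised.

## 2 The Essence of Composition

### 2.1 Equivalences and Relators

We read types as nonempty sets and use the axiom of choice. Relations compose from left to right. The *field* of a relation is the union of its domain and codomain. A *partial preorder* is transitive, and reflexive on its field. A *preorder* is reflexive everywhere.

We recall the definitions of [6] for partial preorders $L,R$. A *Galois connection* $(L,R,l,r)$ has monotone functions $l,r$ such that
$$x\mathrel L r\,y\iff l\,x\mathrel R y$$
for all $x$ in the field of $L$ and $y$ in the field of $R$. It is an *equivalence* if $(R,L,r,l)$ is also a Galois connection. It is a *PER equivalence* if, in addition, $L$ and $R$ are PERs. Its *Galois relator* $T$ describes which terms correspond:
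$$x\mathrel T y\iff y\in\operatorname{field}R\ \wedge\ x\mathrel L r\,y\iff x\in\operatorname{field}L\ \wedge\ l\,x\mathrel R y .$$

Equivalences lift to function types by the *monotone function relator*, written $P\Rrightarrow P'$ here. For partial preorders, it relates $f$ to $g$ exactly when both are monotone from $P$ to $P'$ and $f\,z\mathrel{P'}g\,z$ for all $z$ in the field of $P$. Equivalences also lift along the relator $\mathsf{rel}_F$ of any natural functor $F$ [6, Sections 4.1 and 4.2]. Such relators preserve inclusion, composition and converse [11]. The list relator compares lists of equal length entry by entry.

### 2.2 Composable Pairs

Take equivalences $(L_i,R_i,l_i,r_i)$ with Galois relators $T_i$, for $i=1,2$, where the target type of the first is the source type of the second. Their *middle pair* is $(P,Q)=(R_1,L_2)$.

**Definition 1.** The two equivalences *compose* if $T_1\circ T_2$ is the Galois relator of some Galois connection on partial preorders.

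By [6, Section 4.3], they compose whenever $P\circ Q=Q\circ P$. For an exact test we use the diagonal of a relation, as in [1, 13]. A pair $(x,y)$ is *diagonal* in $T$ if $x\mathrel T y$ and, for all $x',y'$,
$$x'\mathrel T y\ \wedge\ x\mathrel T y'\implies x'\mathrel T y'.$$
We say that $T$ has a *full diagonal* if each element of its domain, and each element of its codomain, has a partner with which it forms a diagonal pair.

**Lemma 1.** *For a relation $T$, the following are equivalent:*

1. *$T$ is the Galois relator of a Galois connection on partial preorders.*
2. *$T$ is the Galois relator of an equivalence.*
3. *$T$ has a full diagonal.*

**Lemma 2.** *Two equivalences with middle pair $(P,Q)$ compose if and only if $P\circ Q$ has a full diagonal.*

We may therefore say that the *pair* $(P,Q)$ composes. Every pair of partial preorders is a middle pair: take identities as transport functions. If $Q$ is an equivalence relation, the second step can instead be the quotient type by $Q$.

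Given pairs $(P,Q)$ on $\alpha$ and $(P',Q')$ on $\beta$, the *lifted pair* on $\alpha\Rightarrow\beta$ is $(P\Rrightarrow P',\,Q\Rrightarrow Q')$. It is the middle pair of the lifted equivalences.

## 3 Closure Properties

### 3.1 Partial Equivalence Relations

Call a pair $(P,Q)$ of PERs *transitive* if $P\circ Q$ is transitive. Commuting pairs are transitive, since $PQPQ=PPQQ=PQ$.

To cover dependencies between arguments, let $P$ be a PER on $\alpha$. For $z\in\operatorname{field}P$, let $P'_z$ be a PER on $\beta$ that depends only on the $P$-class of $z$. For PERs, this is what the monotonicity conditions of [6] require of the relations. The dependent function relator $\hat P$ relates $f$ to $g$ if $z\mathrel P z'$ implies $f\,z\mathrel{P'_z}g\,z'$. Define $\hat Q$ from $Q$ and $Q'_z$ in the same way.

**Theorem 1.**

1. *For two PER equivalences, $T_1\circ T_2$ is the Galois relator of a PER equivalence if and only if their middle pair is transitive.*
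2. *If all $(P_i,Q_i)$ are transitive pairs of PERs, so is $(\mathsf{rel}_F\,P_1\dots P_n,\ \mathsf{rel}_F\,Q_1\dots Q_n)$.*
3. *If $(P'_z,Q'_z)$ is transitive for all $z\in\operatorname{field}P\cap\operatorname{field}Q$, so is $(\hat P,\hat Q)$.*

*Hence PER equivalences whose middle relations commute on base types compose at all types built with function relators and natural functors.*

The composite's transport functions come from Lemma 1. They need not be the composites of the given ones.

### 3.2 Orders and Quotients

*The Setup.* We now let one of the two steps carry an order. Fix a finite poset $(\beta,\le)$ and an equivalence relation $\sim$ that commutes with $\le$. Let $q:\beta\to B$ be the quotient map.

Write $b\le b'$ if some element of the class $b$ is below some element of $b'$. By commutation, *every* element of $b$ is then below some element of $b'$. So this relation is transitive. It is also antisymmetric: if $b\le b'\le b$ and $y$ is maximal in $b$, then $y\le y'\le y''$ for some $y'\in b'$ and $y''\in b$, which forces $y=y'$.

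A *lifting function* is a monotone map $u:\{(y,b)\mid q\,y\le b\}\to\beta$ with $y\le u(y,b)$ and $u(y,b)\in b$.

An element is *removable* if it has a least strict upper bound and that bound lies in the same class. These are the up beat points of $q$ in [2]. Delete removable elements one at a time until the remaining poset $\beta_0$ has none. We say that $\beta_0$ has *least lifts* if, for all $y\in\beta_0$ and $b\ge q\,y$, the set
$$\{y'\in\beta_0\mid y\le y',\ b\le q\,y'\}$$
has a least element, and that element lies in $b$. In categorical terms, $\beta_0\to B$ is an opfibration.

Finally, $B$ has *bounded meets* if any two classes with a common lower bound have a meet.

*Closure Theorem.*

**Theorem 2.** *Assume that $(\beta,\le)$ is a finite poset and $\sim$ is an equivalence relation commuting with $\le$. Then the following are equivalent:*

1. *For every type $\alpha$ with commuting preorders $P,Q$, the lifted pair on $\alpha\Rightarrow\beta$ composes.*
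2. *$B$ has bounded meets and there is a lifting function.*
3. *$B$ has bounded meets and $\beta_0$ has least lifts.*

*These conditions are decidable in polynomial time. When they hold, (1) extends to preorders that do not commute. If moreover $B$ is a lattice, it extends to all partial preorders $P,Q$.*

The last case covers higher-order arguments, where the two middle relations usually have different fields.

## 4 Undecidability at a Fixed Type

A user needs composability only at the types of the programs at hand. This turns out to be harder to decide than composability for all argument types.

*The Setup.* Let $\alpha$ be a finite poset, with middle pair $(\le,\ \alpha\times\alpha)$. This pair commutes, and its second step is the quotient of $\alpha$ onto a point. On $\alpha\ \mathsf{list}$, the second step thus sends a list to its length. Let $(\beta,\le,\sim)$ be as in Section 3.2.

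For a monotone map $f$ from a poset to $\beta$, define
$$C(f)=\{b\in B\mid\text{some monotone }g\ge f\text{ has all its values in }b\}.$$
Let $\mathcal C_k=\{C(f)\mid f:\alpha^k\to\beta\text{ monotone}\}$.

**Lemma 3.** *The lifted pair on $\alpha\ \mathsf{list}\Rightarrow\beta$ composes if and only if, for every $k\ge 0$, the relation $\{(C,b)\in\mathcal C_k\times B\mid b\in C\}$ has a full diagonal.*

*If $B$ consists of two classes $D<S$, this says that every monotone map $\alpha^k\to D$ lies below a monotone map $\alpha^k\to S$.*

Let $\alpha_6$ be the poset of subsets of $\{1,\dots,6\}$ with between one and four elements, ordered by inclusion. It has 56 elements.

**Theorem 3.** *The following problem is $\Pi^0_1$-complete. Given a finite poset $\beta$ and a commuting equivalence relation with two classes, decide whether the lifted pair on $\alpha_6\ \mathsf{list}\Rightarrow\beta$ composes.*

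Every instance satisfies the hypotheses of the composition theorem of [6] on $\alpha_6$, on $\alpha_6\ \mathsf{list}$ and on $\beta$. Only one function arrow is added. Since each list length can be checked effectively, Theorem 3 has the following consequence.

**Corollary 1.** *No sound, recursively enumerable system of rules derives all composable instances of this problem. For the other instances, the least length $k$ at which the test of Lemma 3 fails has no computable bound in terms of $|\beta|$.*

*Construction Idea.* We reduce from a tiling problem. A map $\alpha_6^k\to D$ marks some points as column indices and others as row indices. A map into $S$ above it certifies that one of the two markings has no path from a start point to an end point. Composition therefore fails exactly when both paths can be present.

The difficulty is that monotonicity is a local condition, whereas two long paths must force a whole grid. The geometry of $\alpha_6$ supplies the grid. Call the set of elements sharing an upper bound with $x$ the *star* of $x$. Any two stars have a nonempty, connected intersection. So every column index meets every row index in a cell, and we can force that cell to carry one tile. But three stars can have an empty intersection. So, for large $k$, distant cells can be kept apart and every tiling can be realised.

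Some such geometry is needed. In particular, the Booleans with their usual order cannot replace $\alpha_6$.

**Theorem 4.** *In the setup of this section, assume that $\alpha$ has a least and a greatest element. Then it is decidable, given $\alpha$ and $(\beta,\le,\sim)$, whether the lifted pair on $\alpha\ \mathsf{list}\Rightarrow\beta$ composes.*

## 5 Application Examples

**Example 1.** By Theorem 1, the transports $\mathbb Z/2\to\mathbb Z\to\mathbb Z/3$ from Section 1 compose at every simple type.

**Example 2.** Let $\beta$ be the powerset of a finite set $X$, ordered by inclusion. Given a surjection $p:X\to Y$, identify subsets with the same image. This relation commutes with inclusion, and $B$ is the powerset lattice of $Y$. The map $u(y,b)=p^{-1}(b)$ is a lifting function. By Theorem 2, the lifted pair composes for all partial preorders on the argument type.

**Example 3.** Now identify the subsets of $\{1,2\}$ that have the same size. Again the relations commute, and $B$ is a chain. No element is removable, and $\emptyset$ has no least lift to size one. By Theorem 2, composition fails for some argument type.

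Explicitly, take $\alpha=\{\emptyset,\{1\},\{2\}\}$ with the pair $(\subseteq,=)$. Let $f$ be the inclusion. Let $f'$ fix $\emptyset$ and send both singletons to $\{1\}$. Their values have the same sizes. But only $f'$ lies below a monotone map of constant size one. By Lemma 4 in Appendix B, the pair does not compose.

## 6 Related Work

*Transport and Logical Relations.* The closest work is Kappelmann's composition theorem [6], which extends that of Huffman and Kunčar [5]. It gives a sufficient condition at a single type. Logical relations are known not to be closed under composition, which motivates the prelogical relations of Honsell and Sannella [4]. Our question is different: the composite need not be logical, but it must admit transport functions. Theorem 1 is close in spirit to the closure of difunctional relations under function relators, used by Krishnaswami and Dreyer [7].

*Relations and Finite Posets.* Lemma 1 is essentially the characterisation of block-ordered relations by their diagonals, studied by Winter [13] and by Backhouse and Voermans [1]. The diagonal goes back to Riguet. The removal of beat points is due to Stong [10]. Cianci and Ottina [2] develop its fibrewise version and use it to relate Hurewicz fibrations of finite spaces to Grothendieck bifibrations. We borrow this technique. The new point in Theorem 2 is that least lifts are forced by composability, which leaves the composite's preorders and functions unspecified.

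*Decision Problems for Finite Structures.* Moore [9] proves that it is undecidable whether a finite algebra is finitely related. Larrauri [8] uses tilings to prove that several properties of polymorphism minions are undecidable. Theorem 3 also quantifies over all arities, but it concerns only monotone maps on the powers of one fixed poset. Theorem 4 uses the sparse incomparability lemma in the form given by Feder and Vardi [3].

## 7 Conclusion and Future Work

For PERs, a check on base types suffices to compose transports of programs. Once one step carries an order, composability is undecidable at a first-order type over finite base types. For finite posets followed by commuting quotients, Theorem 2 gives the exact condition that works for all preordered argument types, and a tool can check it efficiently.

*Future Work.* We do not know an analogue of Theorem 2 when both middle relations are arbitrary preorders. It also remains to classify the finite posets $\alpha$ for which the problem of Section 4 is decidable.

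## References

1. Backhouse, R., Voermans, E.: Diagonals and block-ordered relations. arXiv:2401.17130 (2024)
2. Cianci, N., Ottina, M.: Fibrations between finite topological spaces. arXiv:1907.03972 (2019)
3. Feder, T., Vardi, M.Y.: The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. SIAM J. Comput. 28(1) (1998)
4. Honsell, F., Sannella, D.: Prelogical relations. Inf. Comput. 178(1), 23–43 (2002)
5. Huffman, B., Kunčar, O.: Lifting and Transfer: a modular design for quotients in Isabelle/HOL. CPP (2013)
6. Kappelmann, K.: Transport via partial Galois connections and equivalences. APLAS (2023). Extended version: arXiv:2303.05244
7. Krishnaswami, N.R., Dreyer, D.: Internalizing relational parametricity in the extensional calculus of constructions. CSL (2013)
8. Larrauri, A.: Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639 (2025)
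9. Moore, M.: Finite degree clones are undecidable. arXiv:1811.05056 (2018)
10. Stong, R.E.: Finite topological spaces. Trans. Amer. Math. Soc. 123 (1966)
11. Traytel, D., Popescu, A., Blanchette, J.C.: Foundational, compositional (co)datatypes for higher-order logic. LICS (2012)
12. van Emde Boas, P.: The convenience of tilings. In: Complexity, Logic, and Recursion Theory (1997)
13. Winter, M.: Decomposing relations into orderings. In: Relational and Kleene-Algebraic Methods in Computer Science (2004)

## A The Essence of Composition

The *row* of $x$ in $T$ is $\{y\mid x\mathrel T y\}$. Columns are defined dually.

*Proof of Lemma 1.* Clearly (2) implies (1).

Assume (1), and let $x$ be in the domain of $T$. Then $x\mathrel T l\,x$. If $x'\mathrel T l\,x$ and $x\mathrel T y'$, then $l\,x'\mathrel R l\,x\mathrel R y'$, so $x'\mathrel T y'$. Hence $(x,l\,x)$ is diagonal. Dually, $(r\,y,y)$ is diagonal for each $y$ in the codomain. This gives (3).

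Assume (3). On the domain of $T$, put $x\mathrel L x'$ if the row of $x$ contains that of $x'$. On the codomain, put $y\mathrel R y'$ if the column of $y$ is contained in that of $y'$. Both are partial preorders. For any two diagonal pairs $(x,y)$ and $(x',y')$, the definitions give
$$x\mathrel L x'\iff x\mathrel T y'\iff y\mathrel R y'.$$
Let $l$ and $r$ choose diagonal partners, with arbitrary values elsewhere. Apply the displayed equivalences to pairs of the forms $(x,l\,x)$ and $(r\,y,y)$. They show that $l$ and $r$ are monotone, that both Galois properties hold, and that the Galois relator is $T$. ∎

*Proof of Lemma 2.* We have $x\mathrel{(T_1\circ T_2)}z$ exactly when $x\in\operatorname{field}L_1$, $z\in\operatorname{field}R_2$ and $l_1x\mathrel{(P\circ Q)}r_2z$.

Each $y\in\operatorname{field}P$ is $P$-related in both directions to $l_1(r_1y)$, so the two have the same row in $P\circ Q$. Likewise, each $y\in\operatorname{field}Q$ has the same column as $r_2(l_2y)$. Thus $T_1\circ T_2$ and $P\circ Q$ have the same matrix, up to repeated or empty rows and columns. These do not affect having a full diagonal. Now apply Lemma 1. ∎

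## B Closure Properties

### B.1 Proof of Theorem 1

(1) A relation $T$ is *difunctional* if $TT^{-1}T\subseteq T$, that is, if all its pairs are diagonal. The Galois relator of a PER equivalence is difunctional, by symmetry and transitivity of $R$. Conversely, intersecting rows of a difunctional relation are equal, and so are intersecting columns. The construction in Lemma 1 then yields PERs.

By the proof of Lemma 2, $T_1\circ T_2$ is difunctional if and only if $PQ$ is. Since $(PQ)(PQ)^{-1}(PQ)=PQPQ$, this means that $PQ$ is transitive.

(2) The relator $\mathsf{rel}_F$ preserves composition and inclusion, so it preserves the inequalities $P_iQ_iP_iQ_i\subseteq P_iQ_i$.

(3) Both $\hat P$ and $\hat Q$ are PERs. Suppose that $f\mathrel{(\hat P\hat Q\hat P\hat Q)}h$. For $z$ in both fields, the hypothesis lets us choose $g\,z$ with $f\,z\mathrel{P'_z}g\,z\mathrel{Q'_z}h\,z$. If $z$ is only in the field of $P$, put $g\,z=f\,z$. In all other cases, put $g\,z=h\,z$.

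If $z\mathrel P z'$, then $P'_z=P'_{z'}$ and $f\,z\mathrel{P'_z}f\,z'\mathrel{P'_z}g\,z'$. Hence $f\mathrel{\hat P}g$. Symmetrically, $g\mathrel{\hat Q}h$. ∎

### B.2 Proof of Theorem 2

Write $T=(P\Rrightarrow{\le})\circ(Q\Rrightarrow{\sim})$. We call the intermediate function in $f\mathrel T h$ a *witness*.

**(2) implies (1) and its extensions.** Let $P,Q$ be partial preorders on $\alpha$, and let $F$ be the intersection of their fields. Assume that $F=\alpha$ or that $B$ is a lattice. We claim that $f\mathrel T h$ holds exactly when

- $f$ is $P$-monotone and $h$ is $Q$-monotone,
- $qh$ is $P$-monotone on $F$, and
- $qf\le qh$ on $F$.

These conditions are necessary, because a witness $g$ is $P$-monotone and satisfies $f\le g$ and $qg=qh$ on $F$.

Conversely, assume the conditions. For $z\in\operatorname{field}P$, put
$$\varphi\,z=\bigwedge\{qh\,z'\mid z\mathrel P z',\ z'\in F\}.$$
If $z\in F$, this meet is $qh\,z$. Otherwise it exists because $B$ is a finite lattice. The map $\varphi$ is $P$-monotone and $qf\le\varphi$. A witness is given by $g\,z=u(f\,z,\varphi\,z)$ on the field of $P$ and $g\,z=h\,z$ elsewhere. This proves the claim.

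Let $h$ be in the codomain of $T$, with witness $g$. Then $qg=qh$ on $F$, so $(g,h)$ is diagonal by the claim.

Let $f$ be in the domain of $T$. Choose $h_0$ such that $qh_0$ is the pointwise meet of all $qh$ with $f\mathrel T h$. These meets exist because $B$ is finite and either is a lattice or has bounded meets, with $qf$ as a lower bound. The three conditions pass to the meet, so $f\mathrel T h_0$. If $f'\mathrel T h_0$ and $f\mathrel T h$, then $qf'\le qh_0\le qh$ on $F$, so $f'\mathrel T h$. Thus $(f,h_0)$ is diagonal.

**(3) implies (2).** Call a monotone self-map $e$ *raising* if $y\le e\,y$ and $y\sim e\,y$ for all $y$. Sending a removable element to its least strict upper bound, and fixing all others, is a raising retraction. Composing these maps gives a raising retraction $\rho:\beta\to\beta_0$. Let $u(y,b)$ be the least lift of $\rho\,y$ to $b$. Leastness makes $u$ monotone.

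**(1) implies (3).** First, the identity is the only raising map of $\beta_0$ (compare [2, Proposition 4.7]). Otherwise, let $y$ be maximal among the points moved by a raising map $e$. Then $e\,y\le e\,y'=y'$ for all $y'>y$, so $y$ is removable.

**Lemma 4.** *Let $Z$ be a poset with middle pair $(\le,=)$, and assume that the lifted pair on $Z\Rightarrow\beta$ composes. Then monotone maps $f,f'$ with $qf=qf'$ have the same row in $T$.*

*Proof.* We have $f\mathrel T f$. Let $(f,h)$ be diagonal, with witness $g\ge f$. From $g\mathrel T h$ and $f\mathrel T f$ we get $g\mathrel T f$, and hence $qg\le qf$. So $qh=qg=qf=qf'$, which gives $f'\mathrel T h$. By diagonality, the row of $f'$ contains that of $f$. The converse is symmetric. ∎

We prove that least lifts to $b$ exist by downward induction on $b$. Let $y\in\beta_0$. The case $q\,y=b$ is trivial, so assume $q\,y<b$. Using commutation and $\rho$, choose $y_1\in\beta_0\cap b$ above $y$. Put $\sigma\,b=y_1$. For $b'>b$, let $\sigma\,b'$ be the least lift of $y_1$ to $b'$, which exists by induction. Then $\sigma$ is monotone.

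Let $U=\{y'\in\beta_0\mid b\le q\,y'\}$ and $Z=U\cup\{y\}$. The set $U$ is an up-set of $\beta_0$, and $y$ is minimal in $Z$. Consider three monotone maps $Z\to\beta$:

| | at $y$ | at $y'\in U$ |
|---|---|---|
| $f$ | $y$ | $y'$ |
| $f'$ | $y$ | $\sigma(q\,y')$ |
| $h$ | $y_1$ | $\sigma(q\,y')$ |

We have $f'\mathrel T h$ and $qf=qf'$. By Lemma 4, there is a monotone $g\ge f$ with $qg=qh$. Replacing $g$ by $\rho g$, we may assume that it has values in $\beta_0$.

The restriction of $g$ to the up-set $U$, extended by the identity, is a raising map of $\beta_0$. So $g$ fixes $U$ pointwise. Hence $g\,y\le y'$ for every $y'\in U$ above $y$. Since $y\le g\,y$ and $g\,y\in b$, this is the least lift.

For bounded meets, let $b_1,b_2$ have a nonempty set $Z$ of common lower bounds. Give $Z$ the commuting pair $(=,Z\times Z)$, and let $f$ choose an element from each class in $Z$. Then $f\mathrel T h$ holds exactly when $qh$ is constant and its value is an upper bound of $Z$.

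Let $(f,h)$ be diagonal, with $qh$ constantly $b$ and with witness $g$. Let $h_i$ have all its values in $b_i$. From $g\mathrel T h$ and $f\mathrel T h_i$ we get $g\mathrel T h_i$, so $b\le b_i$. Thus $b$ is the meet of $b_1$ and $b_2$.

Finally, computing $\beta_0$ and checking (3) directly takes polynomial time. ∎

## C Undecidability at a Fixed Type

### C.1 Proof of Lemma 3

Neither middle relation compares lists of different lengths. So the composite of the lifted pair is the product of its restrictions $T_k$ to functions on $\alpha^k$. Each $T_k$ is nonempty. A pair in the product is diagonal exactly when all its components are. Hence the product has a full diagonal exactly when every $T_k$ does.

Now $f\mathrel{T_k}h$ says that $f$ is monotone and that $h$ has all its values in a single class $b\in C(f)$. Up to repeated or empty rows and columns, $T_k$ is therefore the stated relation.

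Suppose that $B=\{D<S\}$. Constant maps show that $\{S\}$ and $\{D,S\}$ belong to $\mathcal C_k$. If $\{D\}\notin\mathcal C_k$, the pairs $(\{S\},S)$ and $(\{D,S\},D)$ make the diagonal full. If $\{D\}\in\mathcal C_k$, then $\{D,S\}$ has no diagonal partner. Finally, $C(f)=\{D\}$ says that $f$ maps into $D$ and lies below no monotone map into $S$. ∎

### C.2 Proof of Theorem 3

The problem is in $\Pi^0_1$ by Lemma 3.

*The Tiling Problem.* An instance consists of a finite set $\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, and four subsets of $\Theta$, one for each side of a rectangle. A solution is a map
$$\tau:\{0,\dots,m\}\times\{0,\dots,n\}\to\Theta,\qquad m,n\ge2,$$
such that all pairs $(\tau(i,j),\tau(i+1,j))$ lie in $H$, all pairs $(\tau(i,j),\tau(i,j+1))$ lie in $V$, and each side uses only tiles from its subset. Solvability is $\Sigma^0_1$-complete, by the standard encoding of halting computations as space-time diagrams [12].

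We construct $\beta$ so that the lifted pair composes exactly when there is no solution.

*Stars.* Two elements of a poset are *compatible* if they have a common upper bound. The star $\operatorname{st}(x)$ is the down-set of all elements compatible with $x$. A poset is *connected* if its comparability graph is.

**Lemma 5.** *For all $x,y\in\alpha_6^k$, the poset $\operatorname{st}(x)\cap\operatorname{st}(y)$ is nonempty and connected.*

*Proof.* Stars are computed coordinatewise, and finite products of nonempty connected posets are nonempty and connected. So let $k=1$. The intersection $K$ consists of the nonempty sets $z$ with $|z\cup x|\le4$ and $|z\cup y|\le4$.

If there is some $a\in x\cap y$, then $\{a\}\in K$, and each $z\in K$ is linked to $\{a\}$ through $z\cup\{a\}\in K$.

Otherwise $x$ and $y$ are disjoint, say with $|x|\ge|y|$. Each element of $K$ lies above a singleton in $K$, so it suffices to connect the singletons.

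- If $|y|\le2$, pick $a\in x$. Then $\{a\}\in K$, and $\{a,b\}\in K$ whenever $\{b\}\in K$.
- Otherwise $|x|=|y|=3$. Then $\{a,b\}\in K$ for all $a\in x$ and $b\in y$. These pairs connect all six singletons. ∎

*The Poset $\beta$.* Take five colours $\mathsf s,0,1,2,\mathsf e$, with arrows
$$\mathsf s\to0,\qquad 0\to1\to2\to0,\qquad 0\to\mathsf e,\quad 1\to\mathsf e,\quad 2\to\mathsf e .$$
There are no loops and no 2-cycles. There is a walk from $\mathsf s$ to $\mathsf e$ of length $m$ exactly when $m\ge2$. The colours $\mathsf s$ and $\mathsf e$ occur only at the ends of such a walk.

We describe posets by *upper symbols*, *lower symbols* and Boolean rules. The elements are the truth assignments to the symbols that satisfy the rules. We put $v\le v'$ if every upper symbol true in $v$ is true in $v'$, and every lower symbol true in $v'$ is true in $v$. A monotone map from a poset $Z$ into such a poset is the same as an interpretation of the upper symbols by up-sets of $Z$, and of the lower symbols by down-sets, that satisfies the rules at each point. We therefore write the rules as statements about sets.

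The poset $D$ has upper symbols $X^p_c$ and lower symbols $U^p_c$ and $W_{c,d,t}$. Here $p\in\{1,2\}$, $c$ and $d$ are colours, and $t\in\Theta$. Its rules are:

- **(D1)** $X^p_c\subseteq U^p_c$ and $X^p_{\mathsf s}\cap X^p_{\mathsf e}=\emptyset$.
- **(D2)** For fixed $c,d$, the sets $W_{c,d,t}$ are pairwise disjoint and cover $U^1_c\cap U^2_d$.
- **(D3)** $W_{c,d,t}\cap W_{c',d,t'}=\emptyset$ if $c\to c'$ and $(t,t')\notin H$. Also $W_{c,d,t}\cap W_{c,d',t'}=\emptyset$ if $d\to d'$ and $(t,t')\notin V$.
- **(D4)** $W_{\mathsf s,d,t}$, $W_{\mathsf e,d,t}$, $W_{c,\mathsf s,t}$ and $W_{c,\mathsf e,t}$ are empty unless $t$ is allowed on the left, right, bottom and top side, respectively.

The poset $S_0$ has upper symbols $X_c,Y_c$ and lower symbols $N_c$. Its rules are
$$X_{\mathsf s}\subseteq Y_{\mathsf s},\qquad Y_c\subseteq N_c,\qquad N_c\cap X_{c'}\subseteq Y_{c'}\ \text{ for }c\to c',\qquad Y_{\mathsf e}=\emptyset .$$

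Let $S$ consist of two mutually incomparable copies $S_1,S_2$ of $S_0$, and let $\beta=D\sqcup S$. Place $v\in D$ below $w\in S_p$ if, for every $c$, the truth of $X^p_c$ in $v$ implies the truth of $X_c$ in $w$. This gives a partial order, since all the symbols involved are upper symbols. The classes of $\sim$ are $D$ and $S$. The construction is computable.

*Paths.* Let $f:Z\to D$ be monotone. A *partial $p$-path* is a sequence $x_0,\dots,x_m$ in $Z$, together with a walk $\mathsf s=c_0\to\dots\to c_m$, such that $x_i\in X^p_{c_i}$ and consecutive points are compatible. It is a *$p$-path* if $c_m=\mathsf e$.

**Lemma 6.** *Let $Z$ be connected. A monotone map $f:Z\to D$ lies below a monotone map $Z\to S$ if and only if, for some $p$, it has no $p$-path.*

*Proof.* Let $g\ge f$ be monotone with values in $S$. As $Z$ is connected, $g$ maps into one copy $S_p$, and $X^p_c\subseteq X_c$ for all $c$. Suppose there is a $p$-path. Then $x_0\in Y_{\mathsf s}$. If $x_i\in Y_{c_i}$, a common upper bound of $x_i$ and $x_{i+1}$ lies in $Y_{c_i}\subseteq N_{c_i}$. So
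$$x_{i+1}\in N_{c_i}\cap X_{c_{i+1}}\subseteq Y_{c_{i+1}}.$$
By induction $x_m\in Y_{\mathsf e}$, which is impossible.

Conversely, suppose there is no $p$-path. Put $X_c=X^p_c$. Let $Y_c$ be the up-closure of the set of last points of partial $p$-paths with last colour $c$. Let $N_c$ be the down-closure of $Y_c$. A point of $N_c$ is compatible with one of these last points. If it also lies in $X_{c'}$ with $c\to c'$, it extends that partial path and so lies in $Y_{c'}$. The other rules are immediate. We obtain a monotone map into $S_p$ above $f$. ∎

We can now check commutation. By (D1), a map from a one-point poset to $D$ has no paths. So, by Lemma 6, every element of $D$ is below some element of $S$. The all-false assignment belongs to $D$ and is below every element of $S$. Hence ${\le}\circ{\sim}$ and ${\sim}\circ{\le}$ both equal $D^2\cup S^2\cup(D\times S)$.

Each $\alpha_6^k$ is connected. By Lemmas 3 and 6, it remains to prove the following.

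**Lemma 7.** *The tiling instance has a solution if and only if, for some $k$, some monotone map $\alpha_6^k\to D$ has both a 1-path and a 2-path.*

*Proof.* Take a 1-path $x_0,\dots,x_m$ with colours $c_i$ and a 2-path $y_0,\dots,y_n$ with colours $d_j$. Then $m,n\ge2$. Define the cells
$$K_{ij}=\operatorname{st}(x_i)\cap\operatorname{st}(y_j).$$
Since $X^p_c$ is an up-set contained in the down-set $U^p_c$, we have $K_{ij}\subseteq U^1_{c_i}\cap U^2_{d_j}$. By (D2), each point of $K_{ij}$ lies in exactly one set $W_{c_i,d_j,t}$. These are down-sets, so comparable points receive the same $t$. By Lemma 5, the cell determines a single tile $\tau(i,j)$.

If $w$ is a common upper bound of $x_i$ and $x_{i+1}$, then
$$\emptyset\ne\operatorname{st}(w)\cap\operatorname{st}(y_j)\subseteq K_{ij}\cap K_{i+1,j}.$$
So (D3) gives the horizontal constraints. The vertical ones follow symmetrically, and (D4) gives the constraints on the sides. Thus $\tau$ is a solution.

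Conversely, let $\tau$ be a solution on $\{0,\dots,m\}\times\{0,\dots,n\}$. Choose walks $(c_i)$ and $(d_j)$ from $\mathsf s$ to $\mathsf e$ of lengths $m$ and $n$. Use one coordinate for each pair of sequences $\xi_0,\dots,\xi_m$ and $\eta_0,\dots,\eta_n$ in $\alpha_6$ whose consecutive entries are compatible. Let $x_i$ and $y_j$ have the values $\xi_i$ and $\eta_j$ at that coordinate. Then consecutive $x_i$ are compatible, and so are consecutive $y_j$. Define $K_{ij}$ as before.

Let $i+2\le i'$. Consider the coordinate where

- $\xi$ is $\{1,2,3,4\}$ up to position $i$, is $\{3,4\}$ at position $i+1$, and is $\{3,4,5,6\}$ afterwards;
- $\eta$ is constantly $\{1,2,5,6\}$.

The star of a four-element set consists of its nonempty subsets. So $x_i$ and $x_{i'}$ are incompatible, and $\operatorname{st}(x_i)\cap\operatorname{st}(x_{i'})\cap\operatorname{st}(y_j)=\emptyset$ for all $j$. Together with the symmetric argument, this gives
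$$K_{ij}\cap K_{i'j'}\ne\emptyset\implies|i-i'|\le1\ \text{ and }\ |j-j'|\le1.\tag{$*$}$$

Let $X^1_c$ be the up-closure of $\{x_i\mid c_i=c\}$, and let $X^2_d$ be the up-closure of $\{y_j\mid d_j=d\}$. Let $U^p_c$ be the down-closure of $X^p_c$, and put
$$W_{c,d,t}=\bigcup\{K_{ij}\mid c_i=c,\ d_j=d,\ \tau(i,j)=t\}.$$

Rule (D1) holds because the two ends of each sequence are incompatible. The covering in (D2) holds by construction. Rule (D4) holds because $\tau$ respects the sides.

For the remaining rules, let two cells $K_{ij}$ and $K_{i'j'}$ meet. The colour graph has no loops or 2-cycles. So, by $(*)$, $c_i=c_{i'}$ forces $i'=i$, and $c_i\to c_{i'}$ forces $i'=i+1$. The same holds for $j$ and $j'$. This gives the disjointness in (D2) and, as $\tau$ respects $H$ and $V$, rule (D3).

We have defined a monotone map into $D$ with the 1-path $(x_i)$ and the 2-path $(y_j)$. ∎

This completes the proof of Theorem 3.

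### C.3 Proof of Theorem 4

We use the sparse incomparability lemma [3, Theorem 5]:

> For every finite relational structure $I$ and all $n,\ell$, there is a finite structure $J$ with a homomorphism to $I$ and no cycle of length at most $\ell$, such that every structure with at most $n$ elements that receives a homomorphism from $J$ also receives one from $I$.

For monotone $\theta$, we have $C(f)\subseteq C(f\theta)$, with equality if $\theta$ has a monotone section. Hence $\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$. It suffices to compute the union $\mathcal C$ of this chain. We can then enumerate the $\mathcal C_k$ until $\mathcal C$ is reached and apply Lemma 3. If $|\alpha|=1$, then $\mathcal C=\mathcal C_0$, so assume $|\alpha|\ge2$.

For $A\subseteq B$, let $D_A$ be the poset of tuples $(y,(y_b)_{b\in A})$ with $y\le y_b$ and $y_b\in b$, ordered componentwise. Let $\pi$ be its first projection. We claim that

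> $A\in\mathcal C$ if and only if $C(\pi|_I)=A$ for some closed interval $I$ of $D_A$.

The right-hand side is decidable, so the claim proves the theorem.

Suppose that $C(f)=A$. Then $f$ and its upper bounds in the classes of $A$ form a monotone map $\theta:\alpha^k\to D_A$ with $\pi\theta=f$. Its image lies in $I=[\theta\bot,\theta\top]$. We obtain $A\subseteq C(\pi|_I)\subseteq C(f)=A$.

Conversely, suppose that $C(\pi|_I)=A$. View $I$ as a structure with its strict order and one singleton predicate for each $i\in I$. View each class $b$ as a structure with the order $\le$, interpreting the predicate for $i$ by $\{y\in b\mid\pi\,i\le y\}$. Then $I$ has a homomorphism to $b$ exactly when $b\in A$.

Take $\theta:J\to I$ from the lemma, with $n=|\beta|$ and $\ell=4|I|$. Order $J$ by directed reachability. This is a partial order, and directed paths have fewer than $|I|$ edges, because $\theta$ increases strictly along edges.

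Suppose that $x,x'\le y,y'$ in $J$. Four directed paths witnessing this have fewer than $\ell$ edges in total, so their union is a tree. Let $w$ be the median of $x,x',y$ in that tree. Then $x,x'\le w\le y$. Also, $w$ lies on the tree path between $x$ and $x'$, and hence on one of the directed paths from $x$ or $x'$ to $y'$. So $w\le y'$ as well.

It follows that adjoining a bottom and a top turns $J$ into a finite lattice $J^+$. Extend $\theta$ by sending them to the ends of $I$. A monotone map $J^+\to b$ above $\pi\theta$ restricts to a homomorphism $J\to b$, which forces $b\in A$. Thus $C(\pi\theta)=A$.

Finally, $J^+$ is a monotone retract of its powerset $2^k$, where $k=|J^+|$, via principal down-sets and joins. The two-element chain is a retract of $\alpha$. So $J^+$ is a retract of $\alpha^k$, and $A\in\mathcal C_k$. ∎
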